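# Least-squares mirror flow converges globally at its local rate: leverage scores and the optimal delay

Claude

*Autonomous unpublished manuscript*

## 1 Context & motivation

When a model has more parameters than samples, the training algorithm decides which interpolator is learned. For several non-linear parameterizations this choice is well understood, because gradient flow on the weights is a mirror flow on the predictor. Less is known about how long training takes, especially at the small initializations that favor sparse predictors.

### 1.1 Implicit bias and convergence speed

[Gunasekar et al., 2018] identify the limit $\beta^*$ of a least-squares mirror flow as a Bregman projection. For diagonal networks, [Woodworth et al., 2020] find that the potential is the hypentropy of [Ghai et al., 2020], whose parameter $r$ is set by the initialization.

[Robin, 2021] obtains the same reduction for two-layer ReLU networks with fixed directions, and proves two bounds on the divergence $D(t)=D_\phi(\beta^*,\beta(t))$. Theorem 2.6 of that report gives local linear convergence when $\nabla\phi$ is Lipschitz. For the network its exponent is $r\,\lambda_{\min}(XX^\top)$, which vanishes with $r$. Theorem 2.7 gives a rate $1/t$, with a constant that deteriorates as the network widens. The report observes that neither bound matches its experiments.

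The global exponents of [Even et al., 2023] and [Labarrière et al., 2024] also vanish with the initialization scale. For entropic mirror descent, [Malitsky and Posch, 2025, Thm. 3.10] give a local rate proportional to $\min_j\beta^*_j$, and a global rate that is exponentially small in $D(0)/\min_j\beta_j^*$.

The more precise descriptions are asymptotic. [Pesme and Flammarion, 2023] and [Berthier and Pillaud-Vivien, 2026] fix the data and let the initialization vanish, which reveals a sequence of plateaus on the time scale $\log(1/r)$. [Nishiyama and Imaizumi, 2025] compute the long-time exponent for Gaussian designs by a non-rigorous mean-field method.

### 1.2 Focus of this paper

Let $\lambda$ be the smallest eigenvalue of $X\nabla^2\phi(\beta^*)^{-1}X^\top$. Linearizing at $\beta^*$ shows that no bound valid for all nearby initializations can decay faster than $e^{-2\lambda t}$. We prove that this exponent holds from time zero, after a *delay* $\Delta$ that can be computed one coordinate at a time (Theorem 2.4):
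$$D(t)\le(1+\Delta)\,e^{1+\Delta-2\lambda t}\,D(0),\qquad \Delta\le\sum_j\pi_j\Delta_j .$$
The numbers $\Delta_j$ do not involve the design. The weights $\pi_j$ are leverage scores, whose sum is at most the number $n$ of samples.

For the network we determine the worst-case time $T(\varepsilon)$ needed to go from $D(0)\le\bar D$ to $D(t)\le\varepsilon$. With $L=\log(\bar D/r)$ and $S=\log(\bar D/\varepsilon)$ larger than absolute constants, Theorems 3.2 and 4.2 give
$$\sup\ 2\lambda T(\varepsilon)-S\ \asymp\ L\cdot\min\{n,L,S\}.$$
The supremum is over all widths, designs, responses and initializations, and the implied constants are universal. Unless $y$ lies in the span of $n-1$ columns of $X$, the rate $\lambda$ is bounded below independently of $r$. The factor $1/r$ in the earlier training time then becomes an additive logarithmic term. Theorem 4.3 determines the dimension-free worst-case time for every smooth potential, again up to a universal constant.

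Several tools are borrowed. The dual view of the flow is standard for Bregman iterations [Yin, 2010]. Bounding a time by an integral over scales is the usual Łojasiewicz argument [Bolte et al., 2010]. Comparing an exponential-type function with its Hessian at the optimum is the idea of generalized self-concordance [Bach, 2010], and tridiagonal worst cases are familiar from [Nesterov, 2004]. To our knowledge, the leverage inequality, the law $L\min\{n,L,S\}$ and the lower bounds are new.

## 2 Mirror flow for over-parameterized least-squares

We keep the setting of the rate theorems of [Robin, 2021]. The design $X\in\mathbb R^{n\times d}$ has rank $n$, and $F(\beta)=\frac12\|X\beta-y\|^2$, where $\|\cdot\|$ is the Euclidean norm. The potential $\phi$ is of Legendre type on an open convex set $\mathcal D$, with $\nabla\phi(\mathcal D)=\mathbb R^d$. We assume that $F$ attains its minimum in $\mathcal D$, that is $y\in X\mathcal D$. The mirror flow is
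$$\frac{\mathrm d}{\mathrm dt}\nabla\phi(\beta(t))=-\nabla F(\beta(t)),\qquad\beta(0)=\beta_0\in\mathcal D .$$

Write $D_\phi(\beta',\beta)=\phi(\beta')-\phi(\beta)-\langle\nabla\phi(\beta),\beta'-\beta\rangle$. The Bregman projection of $\beta_0$ onto the interpolators is the unique $\beta^*\in\mathcal D$ such that $X\beta^*=y$ and $\nabla\phi(\beta_0)-\nabla\phi(\beta^*)=X^\top u_0$ for some $u_0\in\mathbb R^n$ [Bauschke and Borwein, 1997, Thm. 3.12]. We assume $\beta_0\ne\beta^*$, fix any $\bar D\ge D(0)$, and set $T(\varepsilon)=\inf\{t:D(t)\le\varepsilon\}$.

### 2.1 The flow in dual coordinates

The conjugate $\phi^*$ is strictly convex and $C^1$ on $\mathbb R^d$, and $\nabla\phi^*=(\nabla\phi)^{-1}$ [Rockafellar, 1970, Thm. 26.5]. For $u\in\mathbb R^n$, let $\beta[u]=\nabla\phi^*(\nabla\phi(\beta^*)+X^\top u)$ and
$$G(u)=D_\phi(\beta^*,\beta[u])=\phi^*(\nabla\phi(\beta^*)+X^\top u)-\phi^*(\nabla\phi(\beta^*))-\langle y,u\rangle .$$
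Then $G$ is strictly convex, $\nabla G(u)=X\beta[u]-y$, and $\min G=G(0)=0$. In particular $\mathcal B=\{u:G(u)\le\bar D\}$ is compact and convex.

**Lemma 2.1** (Dual gradient flow). *The mirror flow is $\beta(t)=\beta[u(t)]$, where $\dot u=-\nabla G(u)$ and $u(0)=u_0$. The path $u$ stays in $\mathcal B$, and $D(t+s)\le\|u(t)\|^2/(4s)$ for all $t\ge0$ and $s>0$.*

Estimates of this kind are classical [Brézis, 1973]. A proof is given in Appendix A.

### 2.2 Global convergence speed

Fix a matrix $W\succeq0$ such that $K=XWX^\top$ is invertible, and let $\lambda=\lambda_{\min}(K)$. The *canonical* choice, when it exists, is $W=\nabla^2\phi(\beta^*)^{-1}$. Set
$$q(u)=u^\top Ku,\qquad J(u)=\langle\nabla G(u),u\rangle=\langle X^\top u,\beta[u]-\beta^*\rangle .$$
By convexity, $J(u)\ge G(u)>0$ for $u\neq0$. For a quadratic potential and the canonical choice, $q=J$. The delay adds up the excess of $q$ over $J$ across all scales.

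**Definition 2.2.** *For $z>0$, let $\Theta(z)$ be the maximum of $1$ and of the ratios $z/J(u)$ over all $u\in\mathcal B$ with $q(u)=z$. The delay is*
$$\Delta=\int_0^\infty(\Theta(z)-1)\,\frac{\mathrm dz}{z}.$$

By compactness, $\Theta$ is upper semicontinuous and hence measurable.

**Lemma 2.3** (Convergence under finite delay). *For all $t\ge0$,*
$$D(t)\le(1+\Delta)\,e^{1+\Delta-2\lambda t}\,D(0).\tag{1}$$

*Proof.* Let $u\in\mathcal B$ and $c\in(0,1]$. Then $cu\in\mathcal B$, and $J(cu)=c\frac{\mathrm d}{\mathrm dc}G(cu)$ is nondecreasing in $c$. Therefore
$$J(u)\ge z/\Theta(z)\qquad\text{whenever }0<z\le q(u).\tag{2}$$
Apply this to $z(t)=\lambda\|u(t)\|^2\le q(u(t))$. As long as $u(t)\neq0$, we have $\dot z=-2\lambda J(u)\le-2\lambda z/\Theta(z)$, so
$$2\lambda t\le\int_{z(t)}^{z(0)}\Theta(z)\frac{\mathrm dz}z\le\log\frac{z(0)}{z(t)}+\Delta .$$
Thus $z(t)\le e^{\Delta-2\lambda t}z(0)$ for all $t$.

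Next, let $q_0=q(u_0)$. The substitution $z=c^2q_0$ gives
$$D(0)=\int_0^1J(cu_0)\frac{\mathrm dc}c\ge\frac12\int_0^{q_0}\frac{\mathrm dz}{\Theta(z)} .$$
Since $\int_0^{q_0}\Theta\le q_0(1+\Delta)$, the Cauchy–Schwarz inequality yields $q_0^2\le2D(0)\,q_0(1+\Delta)$. Hence $z(0)\le q_0\le2(1+\Delta)D(0)$.

Finally, let $s=1/(2\lambda)$. For $t\ge s$, Lemma 2.1 gives $D(t)\le z(t-s)/2$, and (1) follows. For $t<s$, the right side of (1) exceeds $D(0)\ge D(t)$. □

### 2.3 Splitting the delay along leverage scores

The delay is defined through an $n$-dimensional section of the potential, which depends on the design. We now remove this dependence.

Suppose that $\phi(\beta)=\sum_{j=1}^m\phi_j(\beta_j)$ for blocks $\beta_j\in\mathbb R^{d_j}$, where each $\phi_j$ satisfies our assumptions. The case $m=1$ covers an arbitrary potential. Split $X=[X_1\cdots X_m]$ accordingly and take $W=\operatorname{diag}(W_1,\dots,W_m)$. For $v\in\mathbb R^{d_j}$, let $\beta_j^v=\nabla\phi_j^*(\nabla\phi_j(\beta_j^*)+v)$ and
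$$q_j(v)=v^\top W_jv,\qquad J_j(v)=\langle v,\beta_j^v-\beta_j^*\rangle,\qquad G_j(v)=D_{\phi_j}(\beta_j^*,\beta_j^v).$$
Define the delay of block $j$ by
$$\Delta_j=\int_0^\infty\frac{e_j(z)}{z^2}\,\mathrm dz,\qquad e_j(z)=\sup\Big\{\Big(\frac{q_j(v)^2}{J_j(v)}-q_j(v)\Big)_+:\ v\ne0,\ q_j(v)\le z,\ G_j(v)\le\bar D\Big\},$$
and its leverage by $\pi_j=\max_{u\ne0}q_j(X_j^\top u)/q(u)$. For scalar blocks, $\pi_j=W_jX_j^\top K^{-1}X_j$ is the usual leverage score.

**Theorem 2.4** (Implicit bias, global linear convergence). *For every design, response and initialization as above, the bound (1) holds for all $t\geq 0$, and*
$$\Delta\le\sum_{j=1}^m\pi_j\Delta_j\le n\max_j\Delta_j .$$

Each $\Delta_j$ depends only on $\phi_j$, $\beta_j^*$, $W_j$ and $\bar D$. It is finite for the canonical choice whenever $\phi_j$ is $C^3$ near $\beta_j^*$ with invertible Hessian, since $e_j$ is then bounded and is $O(z^{3/2})$ near zero.

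The idea is that block $j$ carries at most a fraction $\pi_j$ of $q$ at any scale. Different blocks may slow the flow at different scales, but each is charged only that fraction of its own delay.

*Proof.* Let $u\in\mathcal B$ with $q(u)=z>0$, and evaluate $q_j,J_j,G_j$ at $X_j^\top u$. These numbers are nonnegative and sum to $z$, $J(u)$ and $G(u)$ respectively. In particular $G_j\le\bar D$, and by definition $q_j\le\pi_jz$. The Cauchy–Schwarz inequality, over the blocks with $X_j^\top u\ne0$, gives
$$\frac{z^2}{J(u)}=\frac{(\sum_jq_j)^2}{\sum_jJ_j}\le\sum_j\frac{q_j^2}{J_j}\le z+\sum_je_j(\pi_jz).$$
Hence $\Theta(z)-1\le\sum_je_j(\pi_jz)/z$, where blocks with $\pi_j=0$ contribute nothing. Changing variables separately in each term,
$$\Delta\le\sum_j\int_0^\infty\frac{e_j(\pi_jz)}{z^2}\,\mathrm dz=\sum_j\pi_j\Delta_j .$$
Finally, $\pi_j$ is the largest eigenvalue of $K^{-1/2}X_jW_jX_j^\top K^{-1/2}$, so it is at most the trace of that matrix. These matrices sum to $I_n$, which gives $\sum_j\pi_j\le n$. □

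## 3 Application: two-layer network for least-squares

Consider the network $x\mapsto\sum_{j=1}^mb_j(\langle a_j\theta_j,x\rangle)_+$ with fixed unit directions $\theta_j$. The weights $(a,b)$ follow the gradient flow of the square loss on samples $(x_i,y_i)_{i\le n}$. We assume $a_j(0)>0$ and $r_j=\frac12(a_j(0)^2-b_j(0)^2)\ge0$.

### 3.1 Delay of a single neuron

By [Robin, 2021, Thm. 3.4], the products $\beta_j=a_jb_j$ follow a mirror flow with design $X_{ij}=(\langle\theta_j,x_i\rangle)_+$ and potential $\frac12\Phi$, where $\Phi=\sum_j\phi_j$. Here $\phi_j'(\beta)=\operatorname{arcsinh}(\beta/r_j)$ if $r_j>0$. If $r_j=0$, then $\phi_j$ is the entropy on the half-line containing $\beta_j(0)$. We assume that $X$ has rank $n$ and that $y\in X\mathcal D$. The latter is automatic when all $r_j>0$.

Set
$$w_j=\sqrt{\beta_j^{*2}+r_j^2},\qquad\ell_j=\operatorname{arcsinh}(|\beta_j^*|/r_j)\in[0,\infty],\qquad\chi_j=\min\{2\ell_j,\ 1+\bar D/w_j\}.$$
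The canonical matrix $K=X\operatorname{diag}(2w_j)X^\top$ is the tangent kernel of the trained network, since $a_j^2+b_j^2=2w_j$ at the limit.

For networks we write $D(t)=D_\Phi(\beta^*,\beta(t))$. Replacing the potential $\frac12\Phi$ by $\Phi$ slows the flow by a factor two and halves $\lambda$, so it preserves every statement about $\lambda t$. All proofs about $\lambda t$ therefore use the potential $\Phi$ and $W_j=w_j$.

**Lemma 3.1.** *If $s=|v|>0$ and $G_j(v)\le\bar D$, then*
$$\frac{q_j(v)^2}{J_j(v)}-q_j(v)\le w_j\min\{s,\chi_j\}^3 .\tag{3}$$
*Consequently $\Delta_j\le3\chi_j$.*

*Proof.* Drop the index $j$, and assume $\beta^*\ge0$ by symmetry. Let $\psi(v)=(\beta^v-\beta^*)/w$, so that $q=wv^2$, $J=wv\psi(v)$ and $G=w\int_0^v\psi$. The left side of (3) equals $wE$, where $E=s^3/|\psi(v)|-s^2$.

We have $\psi'(v)=\cosh(\ell+v)/\cosh\ell$ if $r>0$, and $\psi'(v)=e^v$ if $r=0$. In both cases $\psi'(v)\ge e^{-|v|}$, so
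$$|\psi(v)|\ge1-e^{-s}\ge\frac s{1+s},\qquad G(v)\ge w(s-1+e^{-s}).\tag{4}$$
Hence $E\le s^3$ and $s\le1+\bar D/w$.

It remains to show that $E\le c^3$ when $r>0$, where $c=2\ell$. For $v>0$ we have $\psi'\ge1$, so $E\le0$. For $v=-s$,
$$|\psi(-s)|=\frac{\sinh\ell+\sinh(s-\ell)}{\cosh\ell}=\frac{2\sinh(s/2)\cosh(s/2-\ell)}{\cosh\ell}.\tag{5}$$
If $s\le c$, then $E\le s^3\le c^3$. If $s\ge2c$, then (5) gives $|\psi|\ge s$, so $E\le0$.

Now let $c<s<2c$. Since $\psi'\ge1$ on $(-\infty,-c]$, we have $|\psi(-s)|\ge2\tanh\ell+s-c$. Using $\tanh\ell\ge\ell/(1+\ell)$,
$$s-|\psi(-s)|\le\frac{c^3}{c^2+2c}\le\frac{c^3}{c^3/s+s}.$$
This rearranges to $|\psi(-s)|\ge s^3/(c^3+s^2)$, that is $E\le c^3$, and (3) is proved.

The substitution $z=ws^2$ now gives $\Delta_j\le2\int_0^\infty\min\{s,\chi\}^3s^{-3}\,\mathrm ds=3\chi$. □

### 3.2 Convergence speed of the network

**Theorem 3.2** (Network, global linear convergence). *Let $\lambda$ be the smallest eigenvalue of the tangent kernel at the limit. Then (1) holds with*
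$$\Delta\le3\sum_j\pi_j\chi_j\le6\sum_j\pi_j\operatorname{arcsinh}\frac{|\beta_j^*|}{r_j}.\tag{6}$$
*If moreover $r_j\ge r>0$ for all $j$, let $L=\max\{2,\log(\bar D/r)\}$. Then $\Delta\le6L\min\{n,L\}$, and for $S=\log(\bar D/\varepsilon)>0$,*
$$2\lambda T(\varepsilon)\le S+8L\min\{n,L,S\}.\tag{7}$$

The width $m$ does not appear in (7). No general position assumption on the data and no bound on the trajectory is needed.

*Proof.* Inequality (6) follows from Theorem 2.4 and Lemma 3.1.

We claim that $\chi_j\le2L$. This is clear if $\ell_j\le L$. Otherwise $w_j=r_j\cosh\ell_j\ge re^L/2\ge\bar D/2$, so $\chi_j\le3$. Hence $\Delta\le6nL$.

For a bound independent of $n$, let $u\in\mathcal B\setminus\{0\}$. Divide (3) by $q_j=w_js^2$, and note that $s^2\le q(u)/r$. This gives
$$\frac{q(u)}{J(u)}\le\max_j\frac{q_j}{J_j}\le1+\min\big\{\sqrt{q(u)/r},\,2L\big\}.\tag{8}$$
It follows that $G(u)=\int_0^1J(cu)\frac{\mathrm dc}c\ge q(u)/(2+4L)$. Thus $q\le(2+4L)\bar D\le4L^2re^L$ on $\mathcal B$, and
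$$\Delta\le\int_0^{4L^2r}\sqrt{\frac zr}\,\frac{\mathrm dz}z+\int_{4L^2r}^{4L^2re^L}2L\,\frac{\mathrm dz}z=4L+2L^2\le4L^2 .$$
So $\Delta\le\bar\Delta:=6L\min\{n,L\}$. Since $\bar\Delta\ge12$, inequality (1) gives
$$2\lambda T(\varepsilon)\le S+1+\bar\Delta+\log(1+\bar\Delta)\le S+\tfrac43\bar\Delta=S+8L\min\{n,L\}.$$

Finally, every mirror flow satisfies
$$-\dot D=\|\nabla G(u)\|^2\ge\frac{J(u)^2}{\|u\|^2}\ge\lambda\frac{J(u)^2}{q(u)} .\tag{9}$$
By (8) and $J\ge G$, this is at least $\lambda D/(1+2L)$. Hence $2\lambda T(\varepsilon)\le(2+4L)S\le S+8LS$, which completes (7). □

The exponent can be bounded below before training. Let
$$\mu(X,y)=\min_B\lambda_{\min}\big(X_B\operatorname{diag}|X_B^{-1}y|\,X_B^\top\big),$$
where $X_B$ ranges over the invertible $n\times n$ submatrices of $X$. This number is positive unless $y$ lies in the span of $n-1$ columns.

**Lemma 3.3.** *For every initialization, the tangent kernel satisfies $\lambda\ge2\max\{\mu(X,y),\ \lambda_{\min}(XX^\top)\min_jr_j\}$.*

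*Proof.* The second bound follows from $w_j\ge r_j$. For the first, intersect $\{X\beta=y\}$ with a closed orthant containing $\beta^*$. The point $\beta^*$ is a convex combination of vertices of this polyhedron, plus a vector of the orthant. Each vertex is some $X_B^{-1}y$ padded with zeros. So $w\ge|\beta^*|$ dominates, coordinatewise, a convex combination of the padded vectors $|X_B^{-1}y|$. The claim follows because $\lambda_{\min}$ is monotone and concave. □

For example, fix $\varepsilon$ and data with $\mu(X,y)>0$, take $\beta_0=0$, and let $r_j=r\to0$. Comparison with a fixed interpolator gives $D(0)=O(\log(1/r))$. Then (1) and $\Delta\le 6nL$ give $T(\varepsilon)\le(3n+o(1))\log(1/r)/\lambda$, however many plateaus the flow visits.

## 4 Matching lower bounds

In this section the potentials are $C^2$ with positive definite Hessians, and $W$ is canonical. We build designs in which each block must wait for the previous one, so that their delays add up.

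### 4.1 Chaining one-dimensional problems

A *profile* of a block $\phi_k$ is a function $g_k(\omega)=G_k(\omega E_k)$ on $\mathbb R$, for some choice of $\beta_k^*$ and of a direction $E_k$ with $q_k(E_k)=1$. It is $C^2$ and strictly convex, with $g_k(0)=g_k'(0)=0$ and $g_k''(0)=1$.

Take profiles $g_1,\dots,g_N$ and $\eta\in(0,\frac14]$. Let $M$ be the $N\times N$ tridiagonal matrix with diagonal entries $1$ and adjacent entries $-\eta$. For any square matrix $R$ with $R^\top R=M$, set
$$X=R\operatorname{diag}(E_1^\top,\dots,E_N^\top),\qquad y=X\beta^* .$$
Then $K=RR^\top$, so $\lambda=\lambda_{\min}(M)\ge1-2\eta$. In the coordinates $\omega=R^\top u$ we have $D=\sum_kg_k(\omega_k)$, and the flow reads
$$\dot\omega_k=-f_k+\eta(f_{k-1}+f_{k+1}),\qquad f_k=g_k'(\omega_k),\quad f_0=f_{N+1}=0 .\tag{10}$$
Every value of $\omega(0)$ corresponds to an initialization whose Bregman projection is $\beta^*$.

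**Lemma 4.1** (Chaining). *Let $0<\zeta_k<\xi_k$ satisfy $g_{k+1}'(\xi_{k+1})\le\eta\,g_k'(\zeta_k)$ for $k<N$. Start from $\omega(0)=\xi$, and set*
$$t_k=\sum_{i\le k}\frac{\xi_i-\zeta_i}{g_i'(\xi_i)} .$$
*Then $D(t_N)\ge g_N(\zeta_N)$. If moreover $g_k''\le1$ on $[0,\xi_k]$ for all $k$, then with $c=\eta^{N-1}g_N'(\zeta_N)$,*
$$D(t)\ge\tfrac12c^2e^{-2\lambda(t-t_N)}\qquad\text{for all }t\ge t_N .$$

*Proof.* The ratio $g_k'(\omega)/\omega$ extends to a positive continuous function. So (10) can be read as a linear system in $\omega$ with nonnegative off-diagonal coefficients, and all $\omega_k$ and $f_k$ remain nonnegative.

We show by induction that $\omega_k\ge\zeta_k$ on $[0,t_k]$, with $t_0=0$. For $k\ge2$ and $t\le t_{k-1}$, the induction hypothesis gives $\dot\omega_k\ge g_k'(\xi_k)-g_k'(\omega_k)$. Thus $\omega_k\ge\xi_k$ on $[0,t_{k-1}]$, which is also trivially true for $k=1$. Afterwards, $\dot\omega_k\ge-g_k'(\xi_k)$ whenever $\omega_k\le\xi_k$, so $\omega_k\ge\zeta_k$ until time $t_k$. The first claim follows.

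For the second claim, the hypothesis implies $f_k(0)=g_k'(\xi_k)\ge g_N'(\zeta_N)$ for all $k$. A downward induction on $k$ then shows that
$$f_k\ge\eta^{N-k}g_N'(\zeta_N)\ge c\qquad\text{on }[0,t_N].$$
Indeed, the bound for $f_{k+1}$ forces $\dot\omega_k>0$ whenever $f_k$ is below its own bound.

Let $p$ be the unit eigenvector of $M$ for $\lambda$ with positive entries, given by the Perron–Frobenius theorem. The function $\rho=\min_kf_k/p_k$ is locally Lipschitz, and $\rho(t_N)\ge c$. Suppose that $\rho(t)\le c$ and that $k$ attains the minimum. Then $f_k\le c$, so $\omega_k\le\xi_k$ and $0\le g_k''(\omega_k)\le1$. By (10),
$$\dot\omega_k\ge-\rho\,(Mp)_k=-\lambda\rho\,p_k,\qquad\text{hence}\qquad\dot f_k\ge-\lambda\rho\,p_k .$$
Thus $\dot\rho\ge-\lambda\rho$ almost everywhere on $\{\rho\le c\}$. This gives $f_k(t)\ge cp_ke^{-\lambda(t-t_N)}$ for $t\ge t_N$.

On $[0,\xi_k]$ we have $g_k\ge\frac12(g_k')^2$, since $g_k''\le1$. Apply this at the point where $g_k'=cp_ke^{-\lambda(t-t_N)}$, which is at most $\min\{\xi_k,\omega_k(t)\}$, and sum over $k$. □

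### 4.2 The worst two-layer network

**Theorem 4.2** (Network, lower bound). *Let $n\ge1$, $r>0$, $L=\log(\bar D/r)\ge100$ and $S=\log(\bar D/\varepsilon)\ge4$. There are a network and a training set of at most $n$ samples, with $a_j(0)=\sqrt{2r}$ and $b_j(0)=0$, such that $D(0)\le\bar D$ and*
$$2\lambda T(\varepsilon)\ge S+\tfrac1{256}L\min\{n,L,S\}.$$

This matches (7) in every parameter. In particular, when $n\ge L$, the worst delay is of order $L^2$. This order is invisible if the data are fixed before $r$ tends to zero.

*Proof.* Let $N=\min\{n,\lfloor L/16\rfloor,\lfloor S/4\rfloor\}\ge\frac1{32}\min\{n,L,S\}$ and $\eta=\frac14$. For $k\le N$, define $\ell_k>0$ by
$$w_k=r\cosh\ell_k=\frac{\bar D}{2L}e^{-4(k-1)} .$$
Since $\log(w_k/r)\le\ell_k\le\log(2w_k/r)$, we have $L/2\le\ell_k\le L$. Take
$$\beta_k^*=(-1)^kr\sinh\ell_k,\qquad E_k=\frac{(-1)^{k+1}}{\sqrt{w_k}},\qquad\xi_k=\sqrt{w_k}\,\ell_k,\qquad\zeta_k=\frac{\xi_k}2 .$$
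The point $\omega=\xi$ corresponds to $\beta_0=0$.

The signs of the $E_k$ alternate, so $X^\top X$ is tridiagonal with nonnegative entries. Its Cholesky factor is bidiagonal with nonnegative entries, and we choose $R$ so that $X$ is this factor. Then $X$ is the design of the network whose inputs are the rows of $X$ and whose directions are the basis vectors. Inactive neurons may be added to make it over-parameterized.

With $s=\omega/\sqrt{w_k}$, we have $g_k'(\omega)=\sqrt{w_k}\,|\psi(-s)|$ for $\omega\geq0$. By (4) and (5), on $[0,\xi_k]$,
$$\sqrt{w_k}(1-e^{-s})\le g_k'\le\sqrt{w_k},\qquad w_k(s-1)\le g_k\le w_ks,\qquad g_k''\le1 .$$
In particular $g_{k+1}'(\xi_{k+1})\le e^{-2}\sqrt{w_k}\le\frac14g_k'(\zeta_k)$, so Lemma 4.1 applies. The same bounds give
$$D(0)\le L\sum_kw_k\le\bar D,\qquad t_N\ge\frac{NL}4,\qquad g_N(\zeta_N)\ge\frac{w_NL}5>\bar De^{-4N}\ge\varepsilon,$$
$$\tfrac12c^2\ge16^{1-N}\,\frac{w_N}8\ge\frac{\bar De^{-7N}}L .$$
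The first claim of the lemma shows that $T(\varepsilon)\ge t_N$. The second claim at $t=T(\varepsilon)$, together with $2\lambda\ge1$, gives
$$2\lambda T(\varepsilon)\ge2\lambda t_N+\log\frac{c^2}{2\varepsilon}\ge\frac{NL}4+S-7N-\log L\ge S+\frac{NL}8 .\qquad\square$$

### 4.3 The worst case for an arbitrary potential

Let $h$ be any potential, in any dimension, satisfying the assumptions of this section. Define the nondecreasing function
$$\Lambda_h(\delta)=\sup\left\{\frac{\|\nabla h(\beta)-\nabla h(\beta')\|^2_{\nabla^2h(\beta')^{-1}}}{D_h(\beta',\beta)}\ :\ 0<D_h(\beta',\beta)\le\delta\right\},$$
where $\|v\|_A^2=v^\top Av$. Let $\mathcal T_h(\bar D,\varepsilon)$ be the supremum of $\lambda T(\varepsilon)$ over all problems with $D(0)\le\bar D$ whose potential is $\sum_jh(\beta_j)$, with any number of blocks and samples.

**Theorem 4.3** (Optimal dimension-free speed). *For $0<\varepsilon<\bar D/64$,*
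$$2^{-24}\int_\varepsilon^{\bar D}\Lambda_h(\delta)\frac{\mathrm d\delta}\delta\ \le\ \mathcal T_h(\bar D,\varepsilon)\ \le\ \int_\varepsilon^{\bar D}\Lambda_h(\delta)\frac{\mathrm d\delta}\delta .$$
*Both sides may be infinite.*

The upper bound charges the flow for the worst point of every level set. The lower bound shows that a single trajectory can pay a fixed fraction of the total.

*Proof.* Summing over blocks gives $q\le\Lambda_h(G)\,G$. By (9), $-\dot D\ge\lambda D/\Lambda_h(D)$, and the upper bound follows by integration.

For the lower bound, we first build one link of the chain at a level $\delta$. Let $g$ be a profile of $h$, and let
$$\Lambda=\sup\{\omega^2/g(\omega):\omega>0,\ g(\omega)\le\delta\}<\infty .$$
The supremum of $\Lambda$ over all profiles is $\Lambda_h(\delta)$. Pick $\omega_0>0$ with $g(\omega_0)\le\delta$ and $\omega_0^2\ge\Lambda g(\omega_0)/2$, and let $\nu=\lfloor\delta/g(\omega_0)\rfloor$. Then $\tilde g(\omega)=\nu g(\omega/\sqrt\nu)$ is a profile of the sum of $\nu$ copies of $h$.

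Let $\bar\omega=\frac12\sqrt{\Lambda\delta}$. Since $\nu g(\omega_0)\ge\delta/2$, we have $\bar\omega\le\sqrt\nu\,\omega_0$. Hence $\tilde g(\bar\omega)\le\delta$, and $\tilde g(\omega)\ge\omega^2/\Lambda$ on $[0,\bar\omega]$. With $\xi=\bar\omega/2$, $\zeta=\bar\omega/4$ and $\sigma=\sqrt{\delta/\Lambda}$, convexity gives
$$\tilde g(\xi)\le\frac\delta2,\quad\tilde g(\zeta)\ge\frac\delta{64},\quad\tilde g'(\xi)\le4\sigma,\quad\tilde g'(\zeta)\ge\frac\sigma8,\quad\frac{\xi-\zeta}{\tilde g'(\xi)}\ge\frac\Lambda{32}.\tag{11}$$

Build such a link, with constants $\Lambda_i$ and $\sigma_i$, at each level $\delta_i=2^{-i}\bar D$, $i\geq0$, that exceeds $64\varepsilon$. Keep the link $i=0$. After keeping link $i$, keep the first later link $i'$ with $\sigma_{i'}\le\sigma_i/128$, if there is one. Every link $i''$ skipped after $i$ satisfies
$$\Lambda_{i''}=\delta_{i''}/\sigma_{i''}^2\le2^{14}\,2^{-(i''-i)}\Lambda_i .$$
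The kept links therefore carry at least $2^{-15}$ of the sum $\sum_i\Lambda_i$.

By (11), they satisfy the hypothesis of Lemma 4.1 with $\eta=\frac14$. Moreover $D(0)\le\sum_i\delta_i/2\le\bar D$ and $D(t_N)>\varepsilon$. Hence $\lambda T(\varepsilon)\ge t_N/2\ge2^{-21}\sum_i\Lambda_i$. Taking the supremum over profiles,
$$\mathcal T_h(\bar D,\varepsilon)\ge2^{-21}\sum_{\delta_i>64\varepsilon}\Lambda_h(\delta_i).$$
Six dyadic levels lie in $(\varepsilon,64\varepsilon]$, and $\Lambda_h$ is nondecreasing. So the integral in the statement is at most $7\log2<8$ times this sum. □

## 5 Ablations and consistency

### 5.1 Reduction to the earlier bounds

The proof of [Robin, 2021, Thm. 2.6] uses its Lipschitz hypothesis through the co-coercivity inequality $\|X^\top u\|_*^2\le L_\phi J(u)$ on a sublevel set $\mathcal B$. Its exponent is $\kappa_1=(L_\phi\|X^{\top\dagger}\|_{\rm op}^2)^{-1}$.

Under that inequality, the choice $W=\kappa_1X^\dagger X^{\dagger\top}$ gives $K=\kappa_1I$ and $q\le J$, hence $\Delta=0$. Starting from the time $T_0$ at which the flow enters $\mathcal B$, inequality (1) becomes
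$$D(t)\le e^{1-2\kappa_1(t-T_0)}D(T_0).$$
At the price of a prefactor $e$, this recovers the factor two in the exponent that Section 5.3 of the report obtains only for symmetric divergences. The rate $1/t$ of its Theorem 2.7 follows from Lemma 2.1.

### 5.2 Optimality of the exponent and of the constant

For a smooth potential and the canonical choice, $\nabla^2G(0)=K$, so the time-$t$ map of the dual flow has derivative $e^{-tK}$ at zero. If $u_0\to0$ along a lowest eigenvector of $K$, then $D(t)/D(0)\to e^{-2\lambda t}$. Thus, whatever the design and the limit, no bound $D(t)\le Ce^{-\kappa t}D(0)$ with $\kappa>2\lambda$ holds for all $u_0\in\mathcal B$.

The constant $6$ in (6) cannot be replaced by any number below $4$. To see this, repeat the construction of Theorem 4.2 with $N=n$, a small $\eta$, and
$$w_k=(\eta/4)^{2k},\qquad\xi_k=\sqrt{w_k}\,(2\ell_k-\log(1/\eta)),\qquad\zeta_k=\sqrt{w_k}.$$
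Let $r\to0$, so that $\ell_k\sim\log(1/r)$. By (4) and (5),
$$g_k'(\xi_k)\le(1+\eta)\sqrt{w_k},\qquad g_k'(\zeta_k)\ge\tfrac12\sqrt{w_k},\qquad g_k(\zeta_k)\ge w_k/e .$$
Hence Lemma 4.1 applies, and $D(0)=O(\log(1/r))$. Since every $\pi_k$ equals $1$,
$$\log\frac{e^{2\lambda t_n}D(t_n)}{D(0)}\ge\Big(4\,\frac{1-2\eta}{1+\eta}-o(1)\Big)\sum_k\pi_k\ell_k .$$

### 5.3 Discrete time steps

The same delay governs mirror descent, which reads $u_{k+1}=u_k-\gamma\nabla G(u_k)$. Suppose that $G$ is $C^2$, that $\nabla^2G\preceq HI$ on $\mathcal B$, and that $\gamma\le1/H$. Then $G$ decreases along each step, so the iterates stay in $\mathcal B$.

Writing $\nabla G(u)=\big(\int_0^1\nabla^2G(cu)\,\mathrm dc\big)u$ shows that $\|\nabla G\|^2\le HJ$ on $\mathcal B$. Hence $z_k=\lambda\|u_k\|^2$ satisfies $z_k-z_{k+1}\ge\lambda\gamma(2-\gamma H)J(u_k)$. By (2), as long as $u_k\ne0$,
$$\int_{z_{k+1}}^{z_k}\Theta(z)\frac{\mathrm dz}z\ge\lambda\gamma(2-\gamma H).$$
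Summing over the steps gives $\|u_k\|^2\le e^{\Delta-\lambda\gamma(2-\gamma H)k}\|u_0\|^2$.

## 6 Conclusion

A least-squares mirror flow converges from any initialization at the rate of its linearization, after a delay bounded by a leverage-weighted sum of the delays of its coordinates. For two-layer networks with fixed directions, the worst delay is of order $L\min\{n,L\}$ at every width at least $n$, where $L$ is logarithmic in the inverse initialization scale.

The lower bounds are worst-case statements. They use columns of very different norms, and a given dataset may have a much shorter delay. The best constant in (6) lies between $4$ and $6$, and we have not determined it. As in the rate theorems we extend, the limit must lie in the interior of the domain and the first-layer directions are not trained.

## A Proof of Lemma 2.1

Since $\nabla F$ takes values in $\operatorname{Im}(X^\top)$ and $X^\top$ is injective, any mirror flow has the form $\beta[u(t)]$ with $\dot u=y-X\beta[u]=-\nabla G(u)$. Conversely, any solution of this equation gives a mirror flow.

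Local solutions exist by Peano's theorem. Monotonicity of $\nabla G$ makes the distance between two solutions nonincreasing, which gives uniqueness. Comparison with the zero solution gives boundedness, and hence existence for all times. Comparison of $u$ with its time shifts shows that $\|\dot u\|=\|\nabla G(u)\|$ is nonincreasing. Also $\frac{\mathrm d}{\mathrm dt}G(u)=-\|\nabla G(u)\|^2$, so $u$ stays in $\mathcal B$.

For the last claim we may take $t=0$. Using $G\le\langle\nabla G,u\rangle$,
$$\frac{\mathrm d}{\mathrm ds}\Big(sG(u(s))+\tfrac12\|u(s)\|^2\Big)\le-s\|\nabla G(u(s))\|^2 .$$
Integrating, and using that the speed is nonincreasing,
$$sG(u(s))+\tfrac12\|u(s)\|^2+\tfrac{s^2}2\|\nabla G(u(s))\|^2\le\tfrac12\|u(0)\|^2 .$$
The last two terms on the left sum to at least $s\|u(s)\|\,\|\nabla G(u(s))\|\ge sG(u(s))$. Therefore $D(s)\le\|u(0)\|^2/(4s)$. □
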